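# HOW MANY LEVELS OF THE WIDE CORRELATORS ARE UNIVERSAL IN ORTHOGONAL, UNITARY AND SYMPLECTIC ENSEMBLES?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $l$-level wide connected correlator for a regular one-cut polynomial potential when $l$ grows with $N$. For every $\beta>0$ we bound the remainder of the $1/N$-expansion uniformly in the level and the order. For every such potential and every $\beta\neq2$, we give fixed non-real points at which the universal large $N$ formula fails already for $l$ of order $\log N$. For every such potential and $\beta=2$, we give fixed points at which it holds for $l=o(N^{4/5})$ and fails at order $N^{4/5}$. For gaussian and even quartic potentials, a single smoothed level density exhibits both thresholds.

## 1 Introduction

The large $N$ limit of the wide two level correlator depends on the potential only through the edges of the spectrum [1, 2]. Itoi [3] derived the multi-level correlators of the orthogonal, unitary and symplectic ensembles from one loop equation, and found the same universal form in all three cases. He also extended the higher order scheme of Ambjørn, Chekhov, Kristjansen and Makeenko [4] to $\beta=1,4$. Johansson [5] proved the two level formula, and Borot and Guionnet [6] proved the whole expansion for every $\beta$. Their error terms are uniform neither in the level $l$ nor in the order. Factorial bounds are known for the formal coefficients at $\beta=2$ [7], and expansions with complex potentials are known for even $\beta$ [8].

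In this paper we ask how fast $l$ may grow before the universal formula fails. The potential is a fixed regular one-cut polynomial, and the arguments stay at a fixed distance from the real axis. We prove three results.

1. For every $\beta$, the error after $K$ orders is at most $C^{l+K}\,l!\,K!\,N^{-K}$ (Theorem 1).
2. For $\beta\ne2$, at points close enough to the bulk, the $1/N$ term overtakes the universal term at a level of order $\log N$ (Theorem 2).
3. For $\beta=2$, the threshold is $N^{4/5}$ at points close enough to an edge. For even potentials of degree at most four, it is also $N^{4/5}$ for the narrowly smoothed density at the origin (Theorem 3).

The difference comes from the derivative term that Itoi singled out in the loop equation. It makes the corrections sensitive to the opening of a gap in the bulk. The universal term does not see this gap, and neither does any order of the unitary expansion.

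Several tools are borrowed. The change of variables in Section 3 follows Shcherbina [9] and Bekerman, Figalli and Guionnet [10]. Its combination with an energy bound follows Bekerman, Leblé and Serfaty [11]. The edge recursion of Section 6 is a form of that in [4]. The combination $l^{5/2}/N^2$ is familiar from map enumeration [12] and the double scaling limit [13], where one works order by order or tunes the potential to a critical point. Here it governs the finite $N$ correlators of a fixed non-critical ensemble.

## 2 The loop equation

The eigenvalues have the distribution
$$
Z(V)^{-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-N\sum_i V(\lambda_i)}\,d^N\lambda ,\qquad \theta=\beta/2 .
$$
Throughout, $V$ is a confining real polynomial which is *regular one-cut*. After an affine change of variable, this means that the limiting eigenvalue measure $\mu$ has the density
$$
\rho(x)=\frac{M(x)\sqrt{4-x^2}}{\pi\beta},\qquad M>0\ \text{ on }[-2,2],
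$$
and that $V_{\rm eff}(x)=V(x)-\beta\int\log|x-y|\,d\mu(y)-{\rm const}$ vanishes on the cut $[-2,2]$ and is positive elsewhere. We always take $N$ large. The constants $c,C$ never depend on $N$, the level or the order.

The connected correlators and their coefficients are defined by
$$
G(z_1,\dots,z_l)=N^{l-2}\Big\langle\prod_{j=1}^l\sum_i\frac1{z_j-\lambda_i}\Big\rangle_c\sim\sum_{n\ge0}N^{-n}G_n(z_1,\dots,z_l).
$$
Put $[h]_-(z)=\oint\frac{dw}{2\pi i}\frac{h(w)}{z-w}$, where the contour surrounds the cut and leaves $z$ outside, and put $[h]_+=h-[h]_-$. For $J=\{z_2,\dots,z_l\}$, the loop equation and its derivatives in the potential read
$$
\begin{aligned}
[V'G(\cdot,J)]_-(z)={}&\theta\sum_{I\subset J}G(z,I)G(z,J\setminus I)+\frac{\theta}{N^2}G(z,z,J)\\
&+\frac{\theta-1}{N}\partial_zG(z,J)+\sum_{w\in J}D_wG(\cdot,J\setminus w),
\end{aligned}\tag{1}
$$
where $D_wh=\partial_w\frac{h(z)-h(w)}{z-w}$. For now (1) is an identity of formal series in $1/N$.

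With $\sigma=\sqrt{z^2-4}$, the leading order is $G_0=(V'-M\sigma)/\beta$. Every other coefficient is $O(z^{-2})$ and is found by inverting
$$
\hat Kh=[V'h]_--\beta G_0h=[M\sigma h]_-,\qquad \hat K^{-1}h=\sigma^{-1}[h/M]_- .\tag{2}
$$
In particular [3],
$$
G_0(z,w)=\frac{1}{\beta(z-w)^2}\Big(\frac{zw-4}{\sigma(z)\sigma(w)}-1\Big),\qquad
G_0(z_1,z_2,z_3)=\sum_\pm\frac1{\beta M(\pm2)}\prod_{j=1}^3\frac1{(\pm z_j-2)\sigma(z_j)} .\tag{3}
$$

To reach high levels we use $F(U)=N^{-2}\log\big(Z(V+U)/Z(V)\big)\sim\sum N^{-n}F_n(U)$. Let $f$ be a linear combination of functions $1/(z-x)$ with non-real $z$. We write $F(t)$ for $F(-tf)$ and define
$$
Q_l=[t^l]F(t)=\frac{N^{l-2}}{l!}\Big\langle\Big(\sum_if(\lambda_i)\Big)^l\Big\rangle_c,\qquad P_l=[t^l]F_0(t).
$$
Thus $Q_l$ is the exact $l$-level correlator smeared with $f$, and $P_l$ is its universal large $N$ value.

We need the planar solution for $V_t=V-tf$. Write its edges as $x_\pm=a_0\pm2a$ and put $\sigma_t=\sqrt{(x-x_-)(x-x_+)}$. The edges form a critical point of
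$$
\Phi(x_-,x_+)=\oint\frac{dx}{2\pi i}\frac{V_t(x)}{\sigma_t(x)}-\beta\log(x_+-x_-).\tag{4}
$$
The Hessian there is $\frac12{\rm diag}(M_t(x_-),M_t(x_+))$, where $M_t=[V_t'/\sigma_t]_+$. A term $1/(z-x)$ in $f$ contributes
$$
-\frac{t}{\sigma_t(z)}\ \text{ to }\Phi,\qquad t\,\partial_z\frac1{(z-x)\sigma_t(z)}\ \text{ to }M_t(x).\tag{5}
$$
In the variable $u=(x-a_0)/a$ the cut is again $[-2,2]$, and (2), (3) hold with $M$ replaced by
$$
m(t,u)=a^2M_t(a_0+au).
$$
Finally,
$$
F_n'(t)=\oint\frac{dx}{2\pi i}f(x)\,G_n(x;V_t),\tag{6}
$$
which is a finite sum of residues at the poles of $f$. Section 4 justifies (6) for small complex $t$. For larger $t$, all these quantities are understood by analytic continuation.

## 3 Large $N$ limit with a complex potential

Let $\Omega_r$, $r>1$, be the open ellipse bounded by $z=\zeta+1/\zeta$, $|\zeta|=r$. We call a bounded measurable $U:\mathbb R\to\mathbb C$ *$r$-admissible* if its restriction to $\Omega_r\cap\mathbb R$ extends to a bounded analytic function on $\Omega_r$. Let $\|U\|$ be the larger of the two sup norms.

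**Proposition.** *For each $r>1$ there is $\delta>0$ such that $Z(V+U)\ne0$ for all $r$-admissible $U$ with $\|U\|\le\delta$. Uniformly on this ball, $F=F_0+F_1/N+O(N^{-2})$, with $F_0,F_1$ bounded and analytic in $U$.*

We use two facts from [6, Propositions 1.2 and 2.1], valid for every $\beta>0$ and every regular one-cut $V$. First, the probability that some eigenvalue lies outside a fixed neighborhood of the cut is $O(e^{-cN})$. Second,
$$
\log Z(V)=-N^2\mathcal I+\theta N\log N+O(N),\qquad \mathcal I=\int Vd\mu-\theta\iint\log|x-y|\,d\mu\, d\mu .\tag{7}
$$

*Change of variables.* Decrease $r$ so that $M\neq0$ on $\overline\Omega_r$, and take $1<r''<r'<r$. Write $\psi[u,v]=(\psi(u)-\psi(v))/(u-v)$. We solve
$$
(V+U)(u+\psi(u))-V(u)-\beta\int\log(1+\psi[u,v])\,d\mu(v)=c_U\tag{8}
$$
for a constant $c_U$ and a bounded analytic function $\psi$ on $\Omega_{r'}$. The linearization at zero is $(\psi,c)\mapsto[M\sigma\psi]_+-c$. It has a bounded inverse, given by $h\mapsto\psi=[h/\sigma]_+/M$. The implicit function theorem yields $\psi$ and $c_U$, analytic in $U$ and of size $O(\|U\|)$.

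Take a smooth cutoff $\chi$, supported in $\Omega_{r''}\cap\mathbb R$ and equal to 1 on an open interval $I_0\supset[-2,2]$. We substitute $\lambda_i=\varphi(u_i)$ in $Z(V+U)$, where $\varphi=u+\chi\psi$. To justify this, use $u+\chi({\rm Re}\,\psi+w\,{\rm Im}\,\psi)$ in place of $\varphi$. The resulting integral is analytic in $|w|<2$ and constant for real $w$, so we may put $w=i$.

Let $\mathcal L=\log\varphi[u,v]$ and $X=\sum_i\delta_{u_i}-N\mu$. Let $\mathcal R(u)$ be the left side of (8) with $\chi\psi$ in place of $\psi$. The substitution gives
$$
\frac{Z(V+U)}{Z(V)}=e^{N^2F_0+NF_1}\langle e^\Theta\rangle,\tag{9}
$$
where
$$
F_0=-c_U-\theta\iint\mathcal L\,d\mu\, d\mu,\qquad F_1=(1-\theta)\int\log\varphi'\,d\mu,\tag{10}
$$
$$
\Theta=\theta\iint\mathcal L\,dX\,dX+(1-\theta)X(\log\varphi')-N\sum_i(\mathcal R(u_i)-c_U).
$$
Since $\int V'\psi\,d\mu=\theta\iint\psi[u,v]\,d\mu\, d\mu$, we have $F_0=-\int Ud\mu+O(\|U\|^2)$.

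Let $\nu$ be the number of $u_i$ outside $I_0$. These points contribute $O(\|U\|N\nu)$ to $\Theta$, while $\mathcal R=c_U$ on $I_0$. Let $h_k$ be the $k$-th Chebyshev polynomial of the cut, normalized to have sup norm 1 on $\Omega_{r''}$ and set to zero on $\mathbb R\setminus I_0$. By analyticity, $\mathcal L=\sum\mathcal L_{jk}h_j(u)h_k(v)$ on $I_0^2$, with $|\mathcal L_{jk}|\le C\|U\|q^{j+k}$ for some $q<1$. The function $\log\varphi'$ has a similar expansion. Hence
$$
|\Theta|\le C\|U\|(1+Y),\qquad Y=N\nu+(1-q)\sum_{k\ge0}q^kX(h_k)^2 .\tag{11}
$$

*A rough bound on $Y$.* The unperturbed weight is proportional to $e^{-H}$, where
$$
H=N\sum_iV_{\rm eff}(u_i)-\theta\iint_{x\ne y}\log|x-y|\,dX\,dX+\theta N\log N .
$$
Applying (7) to $(\beta,V)$ and to $(\beta/2,V/2)$ gives $\langle e^{H/2}\rangle\le e^{CN}$. The function $\log|x+i/N|-\log|x|$ is positive with integral $\pi/N$, and $\rho$ is bounded. Replacing the kernel by $\log|x-y+i/N|$ therefore gives
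$$
H+CN\ge cN\nu+\theta\int_0^\infty e^{-k/N}|\hat X(k)|^2\frac{dk}{k}.
$$
Split the Fourier integral for $X(h)$ at $|k|=N$. This gives $X(h)^2\le C(H+CN)$ for every $h$ with fixed compact support and bounded $C^2$ norm. Each $X(h_k)$ differs from such an $X(h)$ by $O(\nu)$. Hence
$$
\langle e^{cY}\rangle\le e^{CN}.\tag{12}
$$

*A uniform bound on $Y$.* Take a real admissible $h$ with $\|h\|\le1$, and put $U=-sh/N$. From (9), (11), (12) and Jensen's inequality,
$$
\log\langle e^{sX(h)}\rangle\le C(|s|+s^2)
$$
for real $|s|\le cN$. For larger $|s|$ the same bound follows from $|X(h)|\le2N$. Thus $\langle e^{cX(h)^2}\rangle\le C$.

So far $r$ was arbitrary. The last bound therefore applies uniformly to the $h_k$, which are admissible for an ellipse whose real section lies in $I_0$. Moreover, (12), Jensen's inequality and the Schwarz inequality give $\langle e^{\epsilon N\nu}1_{\nu\ge1}\rangle\le e^{C\epsilon N-cN}$ for small $\epsilon$. By convexity, $\langle e^{cY}\rangle\le C$ for a smaller $c$.

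Now (11) gives, for small $\|U\|$,
$$
|\langle e^\Theta\rangle-1|\le\tfrac12,\qquad \langle|e^\Theta|1_{\nu\ge1}\rangle\le Ce^{-cN}.\tag{13}
$$
Together with (9), this proves the Proposition.

## 4 Higher orders in the $1/N$-expansion

**Theorem 1.** *Let $\beta>0$, let $V$ be regular one-cut, and fix $\eta>0$. There are $C,N_0$ such that, for all $l,K\ge1$, $N\ge N_0$ and $|{\rm Im}\,z_j|\ge\eta$,*
$$
\Big|G(z_1,\dots,z_l)-\sum_{n<K}N^{-n}G_n(z_1,\dots,z_l)\Big|\le\frac{C^{l+K}\,l!\,K!}{N^K}.\tag{14}
$$

We begin with a numerical lemma, which is used again in Section 6.

**Lemma.** *Let $b_{n,l}\ge0$ be indexed by $n\ge0$, $l\ge1$, $(n,l)\neq(0,1)$, and put $p=n+2l-2$. Suppose that*
$$
b_{n,l}\le C\Big(C^{n+l}p!+b_{n-2,l+1}+p\,b_{n-1,l}+p^2b_{n,l-1}+\sum_{k,j}\binom{l-1}{j}b_{k,j+1}b_{n-k,l-j}\Big),\tag{15}
$$
*where terms with an index out of range are omitted. Then $b_{n,l}\le B^{n+l-1}p!$, with $B$ depending only on $C$.*

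*Proof.* We prove $b_{n,l}\le\epsilon B^{n+l-1}p!/p^2$ by induction on $n+l$. In the quadratic term, the two factors have weights $p_1=k+2j\ge1$ and $p_2=p-p_1\ge1$. For fixed $p_1$ the binomials add up to at most $\binom p{p_1}$, since they count distinct $p_1$-element subsets of a set of size $n+2(l-1)$. Also $\sum(p_1p_2)^{-2}\le14/p^2$. For small $\epsilon$, the quadratic term thus uses at most half of the desired bound. For large $B$, the other terms use at most the other half. ∎

*The loop equation at finite $N$.* Choose $1<r_1<r_2<r_3<r_4<2$ so that $M\ne0$ and $|{\rm Im}\,z|\le\eta/2$ on $\overline\Omega_{r_4}$. Let $U$ be $r_4$-admissible and small. Put $\lambda^*=\lambda$ on $\Omega_{r_1}$ and $\lambda^*=0$ elsewhere. Until the last step of the proof, $G$ denotes the correlators of $\sum_i1/(z-\lambda_i^*)$ in the potential $V+U$.

These correlators are derivatives of $F\big(U-\sum_js_j/(z_j-\lambda^*)\big)$ at $s=0$. We apply the Proposition with $r=r_1$, and Cauchy's estimate on $|s_j|\le c/l$. Outside any fixed ellipse larger than $\Omega_{r_1}$ we obtain
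$$
|G(z_1,\dots,z_l)|\le C^ll!,\qquad G(z)=G_0(z;U)+O(1/N),\qquad G_0(z;U)=G_0(z;0)+O(\|U\|).\tag{16}
$$

Next integrate by parts along the contour $\varphi(\mathbb R)$, with the vector field $\chi(u)/(z-\varphi(u))$. On $\nu=0$ this produces exactly the integrand of the loop equation. On $\nu\ge1$ the discrepancy is $O(N^2)$, and (13) applies. So (1) holds for $l=1$ with an error $O(e^{-cN})$, uniformly in the $s_j$. Differentiating in the $s_j$ gives (1) for $V+U$ at every level, with an error at most $C^ll!\,e^{-cN}$.

*Norms.* For $h=\sum h_{k_1\dots k_l}\zeta_1^{-k_1}\cdots\zeta_l^{-k_l}$, put $\|h\|_r=\sum|h_k|r^{-|k|}$, where $|k|=\sum k_j$. We use the analogous norm for Laurent series. Passing from the sup norm on a smaller ellipse to this norm costs $C^l$.

Products and restriction to a diagonal have norm at most 1. So does $[\cdot]_-$, because $[\zeta^k]_-=-\zeta^{-k}$ for $k>0$. Hence $\hat K^{-1}$ is bounded uniformly for $r_2\le r\le r_3$. From
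$$
\frac{\zeta_1^{-k}-\zeta_2^{-k}}{z_1-z_2}=-\frac{\sum_{j=1}^k\zeta_1^{-j}\zeta_2^{j-k-1}}{1-1/(\zeta_1\zeta_2)},\qquad \partial_z=\frac{\partial_\zeta}{1-\zeta^{-2}},
$$
we get $\|D_w\zeta^{-k}\|_r\le Ck^2r^{-k}$. If $h$ is symmetric, the sum over $w$ replaces $k^2$ by $\sum k_j^2\le|k|^2$. Therefore
$$
\|\partial_zh\|_r\le\frac C\epsilon\|h\|_{r-\epsilon},\qquad\Big\|\sum_{w\in J}D_wh\Big\|_r\le\frac C{\epsilon^2}\|h\|_{r-\epsilon},\tag{17}
$$
with $C$ independent of the number of variables.

*The remainders.* The function $G_0(z;U)$ solves the planar equation. It is the only solution close to $G_0(z;0)$ that behaves as $1/z$, because the difference of two such solutions is annihilated by a small perturbation of $\hat K$. For $U=-tf$ it is therefore the solution described in Section 2.

Define the other $G_n$ by the formal recursion (1), and put
$$
E_n=N^n\Big(G-\sum_{0\le k<n}N^{-k}G_k\Big),\qquad n\ge-1 .
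$$
The corresponding remainder of a product $G\tilde G$ is $\sum_{k<n}G_k\tilde E_{n-k}+E_n\tilde E_0$. Subtracting the orders below $n\ge1$ from (1), we find
$$
\begin{aligned}
&[(V+U)'E_n(\cdot,J)]_--\theta\big(G_0(z;U)+G(z)\big)E_n(z,J)\\
&\quad=\theta E_{n-2}(z,z,J)+(\theta-1)\partial_zE_{n-1}(z,J)+\sum_{w\in J}D_wE_n(\cdot,J\setminus w)+\Pi+O(C^ll!N^ne^{-cN}).
\end{aligned}\tag{18}
$$
Here $\Pi$ collects the remaining products, whose factors are indexed as in (15). By (16), the operator on the left is a small perturbation of $\hat K$, so it has a uniformly bounded inverse.

Induction on $n+l$ first shows that each $E_n$ is bounded in $N$. Hence $G_n=\lim_NE_n$. In particular $G_n$ is symmetric, and it inherits any bound that holds for $E_n$ uniformly in $N$.

Now let $b_{n,l}$ be the supremum of $\epsilon^p\|E_n(z_1,\dots,z_l)\|_{r_2+\epsilon}$ over $N\ge N_0$, small $U$, and $0<\epsilon\le r_3-r_2$. Use (17) with the step $\epsilon/(p+1)$, and use $N^ne^{-cN}\le n!/c^n$. Then (18) gives (15). The cases $n=0$, and the terms $E_{-1}$ and $\partial_zG(z)$, are absorbed in the first term of (15) by (16). The Lemma gives $\|E_K(z)\|_{r_3}\le C^KK!$.

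By (13), $\partial_sF(sU)=-\oint\frac{dz}{2\pi i}U(z)G(z;sU)+O(e^{-cN})$. This proves (6), and integration over $0\le s\le1$ gives
$$
\Big|F(U)-\sum_{n<K}N^{-n}F_n(U)\Big|\le C^KK!\,N^{-K}.
$$
Take $U=-\sum_js_j/(z_j-\lambda)$, now without truncation, and apply Cauchy's estimate on $|s_j|\le c/l$. This proves Theorem 1. Taking $U=-tf$ gives
$$
Q_l=\sum_{n<K}N^{-n}[t^l]F_n+O\big(C^{l+K}K!\,N^{-K}\big).\tag{19}
$$

## 5 Orthogonal and symplectic ensembles

Theorem 1 with $K=1$ shows that $(G-G_0)/l!\to0$ for $l\le c\log N$. We now show that the logarithm cannot be improved when $\beta\ne2$. Fix $x_0\in(-2,2)$, put $z=x_0+i\eta$, and use the smoothed level density
$$
f(x)=\frac{\eta}{(x-x_0)^2+\eta^2}=\frac i2\Big(\frac1{z-x}-\frac1{\bar z-x}\Big).\tag{20}
$$

**Theorem 2.** *Let $V$ be regular one-cut. There are $t_0,\eta_0>0$, depending only on $V,\beta,x_0$, such that the following holds for each fixed $\eta<\eta_0$. For every $\beta>0$, every $l\ge2$ and all $z_j\in\{z,\bar z\}$,*
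$$
|G_0(z_1,\dots,z_l)|\le C\,l!\,t_0^{-l},\qquad |P_l|\le Ct_0^{-l}.\tag{21}
$$
*If $\beta\ne2$, and $l\to\infty$ with $l\le A\log N$ for some constant $A$, then*
$$
Q_l=P_l+\Big(\frac\beta2-1\Big)\frac{\gamma}{N}\,l^{-5/2}\,t_*^{-l}\,(1+o(1)),\tag{22}
$$
*with constants*
$$
t_*=-\pi\beta\rho(x_0)\eta^2(1+O(\eta)),\qquad \gamma=\sqrt{\pi/3}\,\rho(x_0)\,\eta\,(1+O(\eta)).
$$
*In particular, within this range $P_l/Q_l\to0$ as soon as $l\ge(1+\epsilon)\log N/\log(t_0/|t_*|)$ for a fixed $\epsilon>0$.*

By (20), $l!\,Q_l$ is an average, with phases, of the correlators with $z_j\in\{z,\bar z\}$. At these levels, therefore, $G_0/G\to0$ for at least one choice of the $z_j$.

*The universal term.* Perturb $V$ by $-t_1/(z-x)-t_2/(\bar z-x)$. By (5), $\Phi$ depends on $z$ and $\bar z$ only through $1/\sigma_t(z)$ and $1/\sigma_t(\bar z)$. These remain analytic in the edges as $\eta\to0$, because $x_0$ is not an edge.

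The implicit function theorem gives analytic edges for $|t_1|,|t_2|\le t_0$, with $t_0$ independent of $\eta$. After decreasing $t_0$, the function $M_t$ is also analytic and bounded away from zero in fixed discs about the edges. The second derivatives of $F_0$ are two level correlators, which by (3) depend only on the edges. Cauchy's estimate proves (21).

*The opening of a gap.* Put $\tau=t/(\pi\beta\rho(x_0)\eta^2)$ and $s=(u-x_0)/\eta$. For $|\tau|\le3$ the edges move by $O(\eta^2)$, and (5) gives
$$
h(\tau,u):=\frac{m(t,u)}{M(u)}=1+\tau g(s)+O(\eta),\qquad g(s)=\frac{1-s^2}{(1+s^2)^2}.\tag{23}
$$
This holds uniformly for $u$ within distance $\eta/2$ of the cut. For real $s$ we have $-\frac18\le g\le1$. The maximum is attained only at $s=0$, where $g=1-3s^2+\cdots$.

Suppose $h(\tau,u)=0$ with $u\in[-2,2]$ and $|\tau|<2$. Then $g(s)>1/3$. Since $h$ is real for real $\tau$, Cauchy's estimate for the error in (23) gives
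$$
{\rm Im}\,h=(g(s)+O(\eta))\,{\rm Im}\,\tau .
$$
So $\tau$ is real, and it is at most a first value $\tau_*=-1+O(\eta)$. Let $t_*$ be the corresponding value of $t$.

On the disc $|\tau|<2$ slit along $(-2,\tau_*]$, the function $m$ therefore has no zero on the cut. By (1), (2) and (6), every $F_n$ is analytic on this slit disc.

*The $1/N$ term.* For small real $t$, equation (8) says that the image of $\mu$ under $\varphi$ solves the planar equation for $V_t$. So this image is the perturbed density $\rho_t$, and (10) becomes the known entropy formula
$$
F_1(t)=(\theta-1)\Big(\int\rho_t\log\rho_t-\int\rho\log\rho\Big).
$$
In the variable $u$ the density is $\rho(u)h(\tau,u)$. Up to a function analytic in $|\tau|<2$,
$$
F_1=(\theta-1)\int_{-2}^2\rho\,h\log h\,du .
$$

Near $\tau_*$, only a neighborhood of $s=0$ gives a singular contribution. There $h$ has one non-degenerate critical point in $s$. Its critical value $v(\tau)$ satisfies $v(\tau_*)=0$ and $v'(\tau_*)=1+O(\eta)$. The analytic Morse lemma gives a coordinate $w$ with $h=v+w^2$, and the singular contribution becomes
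$$
(\theta-1)\int_{-w_0}^{w_0}k(w,\tau)(v+w^2)\log(v+w^2)\,dw,\qquad k(0,\tau_*)=\frac{\eta\rho(x_0)}{\sqrt3}(1+O(\eta)),
$$
with $k$ analytic. Integrate by parts and use
$$
\int_{-w_0}^{w_0}\frac{dw}{v+w^2}=\frac{\pi}{\sqrt v}+\text{analytic}.
$$
The integral is then an analytic function plus $v^{3/2}$ times an analytic function, the latter equal to $\frac{4\pi}3k(0,\tau_*)$ at $\tau_*$. Since $\Gamma(-3/2)=4\sqrt\pi/3$, singularity analysis [14, Chapter VI] gives
$$
[t^l]F_1\sim(\theta-1)\,\gamma\,l^{-5/2}t_*^{-l}.
$$

*The other terms.* Let $l\le A\log N$. Choose a fixed $K$ so large that the error in (19) is $O(N^{-2})$. For $2\le n<K$, analyticity in $|t|<|t_*|$ gives
$$
|[t^l]F_n|\le Ce^{l/(2A)}|t_*|^{-l}\le CN^{1/2}|t_*|^{-l}.
$$
After multiplication by $N^{-n}$, these terms are negligible beside $N^{-1}l^{-5/2}|t_*|^{-l}$. This proves Theorem 2.

## 6 Unitary ensemble

**Theorem 3.** *Let $\beta=2$ and let $V$ be regular one-cut.*

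*(a) For the function (20) with fixed $\eta<\eta_0$, we have $|Q_l-P_l|\le CN^{-2}t_0^{-l}$ for all $l\le cN$.*

*(b) Suppose that one of the following holds:*

- *(i) $f=1/(z-x)$, with a fixed non-real $z$ sufficiently close to the edge $2$;*
- *(ii) $V=\frac{g_2}2x^2+\frac{g_4}4x^4$ with $g_4\ge0$, and $f$ is (20) with $x_0=0$ and a sufficiently small fixed $\eta$.*

*Then there is a constant $\kappa\neq0$ such that, if $l\to\infty$ and $l^{5/2}/N^2\to s\in[0,\infty)$,*
$$
\frac{Q_l}{P_l}\longrightarrow\Psi(\kappa s),\qquad \Psi(x)=1-\frac{9\sqrt\pi}{8}x+\cdots .\tag{24}
$$
*The function $\Psi$ is entire and does not depend on $V$ or $f$.*

Thus the ratio tends to 1 for $l=o(N^{4/5})$. Its limit differs from 1 for all small $s>0$, and indeed for all $s$ outside a discrete set.

*The recursion at the edges.* For $\theta=1$ the odd orders vanish. Work in the variable $u$, and write $G_{2g}=R_g/\prod_j\sigma(u_j)$ for $2g-2+l>0$. By (3), the combination $2G_0(u,w)h(u)+D_wh$ equals
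$$
\frac{(uw-4)\,h(u)}{(u-w)^2\sigma(u)\sigma(w)}
$$
plus a function of $u$ analytic inside the contour, which $[\,\cdot/m]_-$ annihilates. So (1) becomes
$$
R_g(u,J)={\rm PP}\,\frac1{m\sigma^2}\Big\{R_{g-1}(u,u,J)+{\sum}'R_{g'}(u,I)R_{g-g'}(u,J\setminus I)+\sum_{w\in J}\frac{uw-4}{(u-w)^2}R_g(u,J\setminus w)\Big\}.\tag{25}
$$
Here PP is the sum of the principal parts at $u=\pm2$, and the prime excludes planar factors with one or two arguments. The initial terms are $R_1(u)={\rm PP}\,(m\sigma^4)^{-1}$ and the three level function in (3). Only the germs of $m$ at the edges enter. The zeros of $m$ in the bulk, which produced (22), play no role.

Let $\xi=\pm u-2$ and $\xi'=\pm w-2$. Then
$$
\sigma^2=\xi(\xi+4),\qquad \frac{uw-4}{(u-w)^2}=\sum_{j\ge0}\xi^j\big((4j+2)\xi'^{-j-1}+j\xi'^{-j}\big).\tag{26}
$$
Write $1/m=\sum_j\alpha_{\pm,j}\xi^j$. By induction, $R_g$ is a finite sum, with universal coefficients, of monomials
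$$
\prod_{i=1}^{2g-2+l}\alpha_{\pm,j_i}\ \prod_{i=1}^l(\pm u_i-2)^{-k_i},\qquad k_i\ge1,\quad \sum j_i+\sum k_i\le3g-3+2l .\tag{27}
$$
Equality in (27) requires all signs to agree, because a pole at one edge is regular at the other.

For $0<\epsilon\le1$, give $(\pm u-2)^{-k}$ the weight $\epsilon^{-k}$, and let $|R|_\epsilon$ be the weighted sum of the absolute values of the coefficients. Put $\Lambda=\max_\pm\sum_j|\alpha_{\pm,j}|\epsilon^j$.

The first two operations in (25) cost a factor $C\Lambda/\epsilon$. In the third, a pole of order $k$ meets only the terms $j\le k$ of (26), so the cost is $Ck^2\Lambda/\epsilon^2$. By symmetry and (27), the sum over $w$ costs $C(g+l)^2\Lambda/\epsilon^2$. Hence the numbers
$$
b_{2g,l}=\Lambda^{-(2g-2+l)}\epsilon^{3g-3+2l}|R_g|_\epsilon,
$$
with all other $b_{n,l}$ set to zero, satisfy (15). If $\epsilon$ is less than the distance from the edges to the poles of $f$, then (6) gives $|F_{2g}'|\le C\epsilon|R_g(u)|_\epsilon$. The Lemma yields
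$$
|F_{2g}'(t)|\le C^g(2g)!\,\Lambda^{2g-1}\epsilon^{2-3g}.\tag{28}
$$

For the function (20) and $|t|\le t_0$, we may keep $\epsilon$ fixed and $\Lambda$ bounded. Then $|[t^l]F_{2g}|\le C^g(2g)!\,t_0^{-l}$. Take $K=\lfloor c'N\rfloor$ in (19), with $c'$ small. The terms $g\ge1$ add up to $O(N^{-2}t_0^{-l})$, and the error is $O(C^le^{-c''N})$. This proves (a).

*The planar singularity.* This step and the next hold for every $\beta$. We claim that in cases (i) and (ii) there is $t_c\ne0$ with the following properties, where $\Delta=1-t/t_c$.

- On $|t|\le|t_c|$ the edges stay distinct and avoid the poles of $f$.
- At every point of this disc except $t_c$, the edges are analytic and $M_t(x_\pm)\ne0$.
- Near $t_c$ the edges are analytic in $\Delta^{1/2}$, and $x_+$ has a non-zero $\Delta^{1/2}$ term.

We use the singular inversion theorem [14, Theorem VI.6]. Suppose that $\phi$ has positive Taylor coefficients, and that $y\phi'(y)=\phi(y)$ at some $y_c>0$ inside its disc of convergence. Then the solution of $y=t\phi(y)$ has a square root singularity at $t=y_c/\phi(y_c)$. Elsewhere on its closed disc of convergence it is analytic, with $|y|<y_c$ and $t\phi'(y)\neq1$.

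A simple fold, and a non-degenerate solution on a compact set, both persist under small analytic perturbations of the equation. So the conclusion persists, with a slightly displaced singularity. Non-degeneracy means $M_t(x_\pm)\ne0$, by the Hessian of (4).

In case (i), put $e=z-2$, $x_+=2+ey$, $x_-=-2+ey'$ and $t=2M(2)e^{5/2}T$. The critical point equations of (4) become
$$
y=T(1-y)^{-3/2}+O(e),\qquad y'=O(e).
$$
The theorem applies with $y_c=2/5$. Also $M_t(x_-)=M(-2)+O(e)$ does not vanish, even at $t_c$.

In case (ii), $x_\pm=\pm b$, and the edge equation is
$$
y=\frac{t\,b^2}{(b^2+\eta^2)^{3/2}},\qquad y:=\beta-\tfrac12g_2b^2-\tfrac38g_4b^4 .
$$
Solving the second relation gives $b^2=4-S(y)$, where $S$ has non-negative coefficients, $S(0)=0$ and $S'(0)>0$. At $\eta=0$, therefore, $\phi=1/b$ has positive coefficients. At its radius of convergence either $b\to0$ or $S'\to\infty$, so $y\phi'/\phi\to\infty$ and $y_c$ exists. This proves the claim for small $\eta$.

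*Amplitudes.* Let $d$ be the number of singular edges, so $d=1$ in case (i) and $d=2$ in case (ii). Put
$$
m_0=m(t,2),\qquad m_1=\partial_um(t,2),\qquad \omega=\oint\frac{du}{2\pi i}\frac{f(a_0+au)}{(u-2)\sigma(u)} .
$$
In the two cases, $\omega$ equals $a/((z-x_+)\sigma_t(z))$ and $-ab/(b^2+\eta^2)^{3/2}$ respectively. It does not vanish.

Differentiating the edge equation gives $\dot x_+=a\omega/m_0$. Hence $m_0$ is asymptotic to a non-zero multiple of $\Delta^{1/2}$. The contour integral for $M_t(x_+)$ gives
$$
\frac{d}{dt}M_t(x_+)=\frac32M_t'(x_+)\dot x_++\frac{M_t(x_+)-M_t(x_-)}{2(x_+-x_-)}\dot x_-+O(1).
$$
The middle term is bounded in case (i) and zero in case (ii). So $m_0\dot m_0=\frac32m_1\omega+O(\Delta^{1/2})$. It follows that $m_1(t_c)\neq0$ and
$$
\omega\sim-\frac{m_0^2}{3m_1t_c\Delta},\qquad \frac{m_1^3}{m_0^5}\sim\kappa\,\Delta^{-5/2},\tag{29}
$$
which defines $\kappa\ne0$. By (3), $F_0'''\sim d\,\omega^3/(\beta m_0)$. Therefore
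$$
P_l\sim-\frac{d}{27\sqrt\pi\,\beta\kappa}\,l^{-7/2}t_c^{-l}.\tag{30}
$$

*Summation over the genus.* Return to $\beta=2$. At a singular edge, $\alpha_j\sim(-m_1)^j/m_0^{j+1}$. The most singular monomials of $R_g(u)$ therefore have $k_1=1$ and equality in (27). At each singular edge they contribute $c_g\,m_1^{3g-2}m_0^{3-5g}/\xi$ to leading order, where $c_g$ is a universal rational number. The formula for $R_1$ gives $c_1=-1/16$.

Put $\varrho=(5g-3)/2$. By (6) and (29),
$$
F_{2g}'=-\frac{d\,\kappa^{g-1}}{3t_c}\,\Delta^{-\varrho}\big(c_g+O(\Delta^{1/2})\big).
$$
Singularity analysis and (30) give, for each fixed $g\ge1$,
$$
\frac{[t^l]F_{2g}}{l^{5g/2}P_l}\longrightarrow\frac{18\sqrt\pi\,c_g\,\kappa^g}{\Gamma((5g-3)/2)}.\tag{31}
$$

To sum these limits we need a bound uniform in $g$. On $|t|<|t_c|$ take $\epsilon=c|\Delta|^{1/2}$, so that $\Lambda\le C|\Delta|^{-1/2}$. Then (28) gives $|F_{2g}'|\le C^g(2g)!\,|\Delta|^{-\varrho}$.

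For $2\le g\le l/6$, integrate over the circle $|t|=(1-\varrho/l)|t_c|$. On it $|t_c/t|^l\le4^\varrho$, and the mean of $|\Delta|^{-\varrho}$ is at most $(l/\varrho)^{\varrho-1}$. Hence
$$
\Big|\frac{N^{-2g}[t^l]F_{2g}}{P_l}\Big|\le\Big(\frac{C\,l^{5/2}}{N^2}\Big)^g g^{-g/2},
$$
which is summable in $g$.

Finally take $K=\lfloor l/3\rfloor$ in (19). The error is at most $C^l(l/N)^{K}$, which is $o(|P_l|)$ since $l/N\to0$. Dominated convergence proves (24), with the entire function
$$
\Psi(x)=1+18\sqrt\pi\sum_{g\ge1}\frac{c_g\,x^g}{\Gamma((5g-3)/2)} .
$$
This completes the proof of Theorem 3.

## 7 Summary

For regular one-cut polynomial potentials, the $1/N$-expansion of the wide correlators obeys the bound (14) at every level and order. Nevertheless, the universal term ceases to describe the correlator at high levels.

The contrast between the ensembles is clearest for a gaussian or regular one-cut even quartic potential, with the density at the origin smoothed over a small fixed width. For $\beta\neq2$, equations (22) and (30) give
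$$
\frac{Q_l}{P_l}=1+c_\beta\,\frac lN\Big(\frac{t_c}{t_*}\Big)^l(1+o(1)),\qquad c_\beta\ne0,\quad |t_c|>|t_*|,
$$
as $l\to\infty$ with $l=O(\log N)$. In the orthogonal and symplectic ensembles, universality of this correlator therefore breaks down at
$$
l\sim\frac{\log N}{\log|t_c/t_*|}.
$$
In the unitary ensemble, the same correlator remains universal for $l=o(N^{4/5})$ and departs from the universal value at order $N^{4/5}$.

The exponent $4/5$ is proved here for the two families in Theorem 3(b). We have not determined the threshold for an arbitrary choice of points, nor the ratio $Q_l/P_l$ for $l\gg N^{4/5}$.
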